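\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,text={16cm,23.5cm},centering]{geometry}
\usepackage[compact,small]{titlesec}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bl}{\mathfrak{B}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\vo}{\mathsf{o}}
\newcommand{\vr}{\mathsf{r}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\vt}{\mathsf{t}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{\Large Almost goodness-of-fit in the 1-Wasserstein distance:\\
in dimension three or more, the plug-in rate is minimax\\
up to a power of $\log\log n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

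\begin{document}
\maketitle

\begin{abstract}
\noindent
An almost goodness-of-fit test seeks evidence that a distribution lies within a margin $\epsilon$ of a model. We study how finely such a test can resolve the 1-Wasserstein distance in $\R^d$, $d\ge3$. For distributions on a cube, the plug-in statistic has error of order $n^{-1/d}$, whereas the minimax lower bound of Niles-Weed and Rigollet is $(n\log n)^{-1/d}$. We raise the lower bound to
\[
n^{-1/d}\,(\log\log n)^{-C},
\]
so no estimator gains a power of $\log n$ in the worst case. The bound holds for the distance to any fixed law whose density is bounded below on some cube, even if the unknown law differs from it by a small bounded density. For $s$-H\"older densities we obtain $n^{-(s+1)/(2s+d)}(\log\log n)^{-C}$, which also matches the known upper bound up to the last factor. The same bounds apply to almost goodness-of-fit tests at every sufficiently small fixed margin, including tests for parametric models fitted by M-estimation with a Lipschitz, nondegenerate estimating function. The proof builds a multiscale transport problem whose cost decodes a shared secret.
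\end{abstract}

\noindent{\small\textit{Keywords:} Equivalence test; Functional estimation; Minimax lower bound; Model validation; Optimal transport; Secret sharing.}

\section{Introduction and motivation}

A classical goodness-of-fit test can discredit a model but cannot confirm it. Equivalence tests address this by placing closeness to the model in the alternative; see \citet{Wellek}, \citet{MunkCzado} and \citet{BaringhausHenze}. \citet{BC} developed a general version for parametric families on the line, which they call the \textit{almost goodness-of-fit} (AGoF) test. Its null hypothesis says that the $\mathrm L^p$-distance between the true distribution function and its representative in the family is at least $\epsilon$. They obtain a limit law at rate $n^{-1/2}$ for the plug-in statistic, calibrate the test by the bootstrap, and ask for a multivariate extension.

For $p=1$ their distance is the Wasserstein distance $W_1$, which makes sense in every dimension. In $\R^d$ with $d\ge3$, however, the plug-in statistic can have a bias of order $n^{-1/d}$ \citep{Dudley}. The question is then how much of this error a better statistic can remove. The answer determines how far below $\epsilon$ the true distance must be before a valid test is guaranteed to have power.

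There is good reason to expect a logarithmic gain. For entropy and total variation on a large alphabet, the best estimators do with $n$ observations what the plug-in rule does with $n\log n$ \citep{VV,WuYang,JHW}. The same happens for the $\mathrm L^1$-norm of a smooth signal in white noise \citep{LNS,HJM}. The known lower bounds for $W_1$ leave room for such a gain. \citet{NWR} proved that the minimax error of estimating the distance between two laws on $[0,1]^d$ is at least of order $(n\log n)^{-1/d}$. For densities of smoothness $s$, \citet{Liang} obtained the lower bound $n^{-(s+1)/(2s+d)}\log\log n/\log n$, against the upper bound $n^{-(s+1)/(2s+d)}$. To our knowledge, these are the best lower bounds available. Related minimax questions are treated by \citet{MNW} for smooth costs, by \citet{KatoWang} for transport distances with vanishing separation, and by \citet{Kania} for tolerant testing in $\ell_p$- and $\mathrm L^1$-norms.

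In this paper we show that the logarithmic gain does not occur for $W_1$. For all $d\ge3$ and $s\ge0$, the minimax error is at least $n^{-(s+1)/(2s+d)}$ divided by a power of $\log\log n$. This determines the exponent of $\log n$ in the minimax rate: it is zero. We do not decide whether some factor growing more slowly can be gained.

Lower bounds of the earlier kind place a difficult discrete problem in small cells and add up the local transport costs. We use instead the fact that the transport problem couples distant cells and can therefore carry out a computation. We add to the model a deterministic perturbation that acts as a circuit. The circuit decodes a sign from many small random perturbations, and the sign changes the distance by an amount comparable, up to a power of $\log\log n$, with their total size. The sample reveals too few of these perturbations to say anything about the sign.

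Several ingredients come from elsewhere. The comparison of two priors with equal moments goes back to \citet{LNS}; see also \citet{CaiLow}. The view of such priors as a secret sharing scheme is that of \citet{BIVW}, and our recursion is a concatenation in the sense of \citet{Forney}. The graph of nearly orthogonal lattice shifts in Proposition~\ref{Prop.graph} is modelled on the Ruzsa--Szemer\'edi graphs of \citet{Fischer}. Bounding noisy observations by random erasures is a standard device; see \citet{PW}.

Section~\ref{Sec.test} describes the testing problem and states the main results. Section~\ref{Sec.blocks} presents the construction, and Section~\ref{Sec.discussion} discusses its limits. All proofs are in the Appendix.

\section{Multivariate almost goodness of fit}\label{Sec.test}

\subsection{The distance}

A \textit{charge} is a finite signed measure with total mass zero and finite first moment. For a charge $\xi$ on the Euclidean space $\R^d$, put
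\[
\|\xi\|=\sup\Big\{\int f\dd\xi:\ f\text{ is 1-Lipschitz}\Big\}.
\]
By Kantorovich--Rubinstein duality, $W_1(F,G)=\|F-G\|$. A 1-Lipschitz function that attains the supremum is a \textit{potential} of $\xi$. We use the same terms on a connected graph with its path metric, and we identify an integrable function $u$ with the measure $u\dd x$.

\subsection{The model and the assumptions}

Let $\{G(\theta):\theta\in\Theta\subset\R^k\}$ be a family of laws on $\R^d$ with finite first moments. As in \citet{BC}, a law $F$ is represented by $G(\theta_F)$, where $\theta_F$ is taken to be the unique solution of an estimating equation $\E_F\psi_\theta(X)=0$, and $\E_{G(\theta)}\psi_\theta(X)=0$ for all $\theta$. Given $n$ independent observations from $F$, the AGoF problem is
\begin{equation}\label{AGoF}
H_0:\Delta(F)\ge\epsilon\quad\text{against}\quad H_1:\Delta(F)<\epsilon,
\qquad \Delta(F)=W_1(F,G(\theta_F)).
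\end{equation}
We need conditions at only one parameter value $\theta_0$. Write $G_0=G(\theta_0)$ and $\psi=\psi_{\theta_0}$.

\medskip
\noindent\textbf{Assumption 1:} There are a closed cube $Q$ and a constant $g_0>0$ such that $G_0$ has a density at least $g_0$ on $Q$.

\medskip
\noindent\textbf{Assumption 2:} The function $\psi$ is Lipschitz on $Q$, and no nontrivial linear combination of its $k$ components is constant on a nonempty open subset of $Q$.

\medskip
Both assumptions hold, for example, for the multivariate normal family fitted by its mean and covariance. A fully specified model $\{G_0\}$ is the case $k=0$, in which Assumption~2 is void.

For $s\ge0$ let $\|\cdot\|_{C^s}$ be the H\"older norm, which is the supremum norm if $s=0$. For $0<L\le g_0/2$ define
\[
\mathcal P_{s,L}=\Big\{G_0+u:\ \operatorname{supp}u\subset Q,\ \ \|u\|_{C^s}\le L,\ \ \int u=0,\ \ \int\psi u=0\Big\}.
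\]
Every member of this class is a probability law with $\theta_F=\theta_0$. A lower bound over $\mathcal P_{s,L}$ is also a lower bound over any larger class.

\subsection{The resolution of an AGoF test}

\begin{theorem}\label{Thm.main}
Let $d\ge3$, $s\ge0$ and $0<L\le g_0/2$, and let Assumptions 1 and 2 hold. There are $\epsilon_0>0$ and a constant $C$, the latter depending only on $d$ and $s$, such that the following holds with
\[
r_n=n^{-\frac{s+1}{2s+d}}\,(\log\log n)^{-C}.
\]
\begin{enumerate}[label=(\alph*)]
\item Fix $\epsilon\in(0,\epsilon_0)$ and $\alpha\in(0,1)$. If the tests $\phi_n$ satisfy $\E_F\phi_n\le\alpha$ for all $F\in\mathcal P_{s,L}$ with $\Delta(F)\ge\epsilon$, then
\[
\limsup_{n\to\infty}\ \inf\{\E_F\phi_n:\ F\in\mathcal P_{s,L},\ \Delta(F)\le\epsilon-r_n\}\le\alpha .
\]
\item Every sequence of estimators $\hat\Delta_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{F\in\mathcal P_{s,L}}\P_F\big(|\hat\Delta_n-\Delta(F)|\ge r_n\big)\ge\tfrac12 .
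\]
\end{enumerate}
Tests and estimators may be randomized.
\end{theorem}

Two known results show that little can be added to this bound when $d\ge3$. The empirical measure $\mathbb F_n$ satisfies $\E W_1(\mathbb F_n,F)=O(n^{-1/d})$, uniformly over laws with bounded second moment \citep[Theorem~1]{FG}. On an $s$-H\"older ball of densities on $[0,1]^d$, a wavelet estimator $\hat F_n$ satisfies $\E W_1(\hat F_n,F)=O(n^{-(s+1)/(2s+d)})$ uniformly \citep{NWB}.

\begin{corollary}\label{Cor.rates}
Let $d\ge3$. For $s=0$, let $\mathcal F_s$ consist of all laws on $[0,1]^d$. For $s>0$, let it consist of the laws on $[0,1]^d$ whose density has $C^s$-norm at most a fixed $L'>1$. Given $n$ observations from each of $F$ and $G$, and for all large $n$,
\[
\frac{n^{-\frac{s+1}{2s+d}}}{(\log\log n)^{C}}\ \le\ \inf_{\hat W}\ \sup_{F,G\in\mathcal F_s}\E\,|\hat W-W_1(F,G)|\ \le\ C'\,n^{-\frac{s+1}{2s+d}},
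\]
where $C$ and $C'$ do not depend on $n$. Both bounds remain true if $G$ is known to be the uniform law.
\end{corollary}

There is a similar converse for tests. Consider a class of laws with bounded second moments on which an estimator $\hat\theta_n$ satisfies $\E W_1(G(\hat\theta_n),G(\theta_F))=O(n^{-1/d})$ uniformly. Reject $H_0$ in \eqref{AGoF} when $W_1(\mathbb F_n,G(\hat\theta_n))<\epsilon-C_\alpha n^{-1/d}$. If $C_\alpha$ is large, the triangle inequality and Markov's inequality show that this test has level $\alpha$, and power at least $1-\alpha$ when $\Delta(F)\le\epsilon-2C_\alpha n^{-1/d}$. If the class contains $\mathcal P_{0,L}$ and $\epsilon<\epsilon_0$, Theorem~\ref{Thm.main} says that no test improves this resolution by more than a power of $\log\log n$.

\section{Hiding a sign in a transport cost}\label{Sec.blocks}

From now on $d\ge3$. We call the first coordinate of $\R^d$ the height, and all boxes have sides parallel to the axes. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

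\subsection{Leaves and safe sets}

A \textit{leaf} is a unit cube. Its \textit{dipole} is the unit mass at the centre of its top face minus the unit mass at the centre of its bottom face. Given a charge $\beta$ and finitely many leaves with disjoint interiors and dipoles $D_i$, we write
\[
\xi_\tau=\beta+\sum_i\tau_iD_i
\]
for each vector $\tau$ of signs. Given two laws for $\tau$, we call a set of leaves \textit{safe} if the two laws have the same marginal on it. The \textit{$p$-leak} is the probability that a random set, which contains each leaf independently with probability $p$, is not safe.

Put
\[
d_*=\frac{d^2}{d+1}=d-1+\frac1{d+1}.
\]
A signed measure $\nu$ is \textit{light at scale} $r\ge1$ if $|\nu|$ gives mass at most $Cr^{d_*}$ to every ball of radius $r$. The exponent is chosen so that a light measure can be smoothed into a bounded density at a small transport cost.

\begin{theorem}\label{Thm.hide}
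There are $p\in(0,1)$ and $C_1\ge1$, depending only on $d\ge3$, with the following property. For every large $N$, the cube $[0,N]^d$ carries a charge $\beta$ and leaves with disjoint interiors, together with two laws $\Pi_+$ and $\Pi_-$ for their signs, such that:
\begin{enumerate}[label=(\roman*)]
\item $\big|\E_{\Pi_+}\|\xi_\tau\|-\E_{\Pi_-}\|\xi_\tau\|\big|\ge N^d(\log\log N)^{-C_1}$;
\item the $p$-leak is at most $N^{-d}$, and every single leaf is safe;
\item under either law, the signs split into independent groups of size $N^{o(1)}$;
\item $\beta$ is a sum of $O(\log\log\log N)$ measures, each light at some scale $N^{o(1)}$, and $\max_\tau\|\xi_\tau\|\le N^{d+o(1)}$.
\end{enumerate}
\end{theorem}

There are at most $N^d$ leaves and $\|D_i\|=1$, so the difference in (i) can never exceed $2N^d$.

\subsection{Blocks}

Theorem~\ref{Thm.hide} is proved by induction on scales. The objects of the induction behave, seen from outside, like a single dipole with a hidden sign.

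\begin{definition}\label{Def.block}
A \textit{block} $\Bl$ of \textit{mesh} $\ell\in\{1,2,4,\dots\}$ consists of:
\begin{itemize}
\item[--] a box $R=[0,H]\times R_0$ with all sides in $[\ell,\ell^2]$, where $H$ is a power of two and the base has area $|R_0|\le\ell^{d_*}$;
\item[--] terminals $p^-=(0,y)$ and $p^+=(H,y)$, where $y\in R_0$ is at distance at least $\ell/2$ from $\partial R_0$;
\item[--] a current $I\in(0,|R_0|]$ and a slope $\kappa\in(0,1/40]$;
\item[--] a finitely supported charge $\beta$ on $R$, leaves in $R$ with disjoint interiors, and two laws $\pi_+$ and $\pi_-$ for their signs.
\end{itemize}
We require that, for each sign $\sigma$, each $\tau$ in the support of $\pi_\sigma$ and each $t\in[-\kappa,\kappa]$,
\begin{equation}\label{block}
\xi_\tau-\sigma I(\delta_{p^+}-\delta_{p^-})\ \text{ has a potential equal to $tx_1$ outside the interior of $R$.}
\end{equation}
The \textit{efficiency} of the block is $\eff(\Bl)=\kappa I/|R_0|$.
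\end{definition}

A single leaf is a block of mesh 1. Its terminals are the two atoms of its dipole, and it has $I=1$, $\kappa=1/40$, $\beta=0$ and $\pi_\sigma=\delta_\sigma$. The charge in \eqref{block} is then zero.

\subsection{One step of the recursion}

We first hide a sign in a transport problem on an abstract graph. The essential point is that the output strength $w$ does not decrease as the number of entries needed to learn the sign grows.

\begin{proposition}\label{Prop.graph}
There is an absolute constant $w\in(0,1)$ such that, for every large integer $m$, one can find:
\begin{itemize}
\item[--] positive integers $M$ and $K$ with $2(M+4)^2\le K\le e^{m^2}$;
\item[--] a connected simple graph on the vertices $1,\dots,M,\vo,\vr,\vc,\vt$, with edge lengths in $(0,5]$, in which each $i\le M$ is joined to $\vo$ by an edge of length 1;
\item[--] a charge $\zeta_0$ on the vertices, of total variation at most 1;
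\item[--] two laws $\rho_+$ and $\rho_-$ on $M\times K$ matrices of signs,
\end{itemize}
with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The laws $\rho_+$ and $\rho_-$ have the same marginal on every set of at most $m^{1/5}$ entries.
\item If $Z$ is in the support of $\rho_\sigma$ and $|y|\le1/200$, then the charge
\[
\zeta=\zeta_0+\frac1{MK}\sum_{i,j}Z_{ij}(\delta_i-\delta_\vo)-\sigma w(\delta_\vt-\delta_\vo)
\]
has a potential $g$ with $g(\vo)=0$, $g(\vt)=y$ and $\max|g|\le4$.
\end{enumerate}
\end{proposition}

Next we realize this graph in $\R^d$, with copies of a given block supplying the entries of $Z$.

\begin{proposition}\label{Prop.step}
Let $\Bl$ be a block of mesh $\ell$, and let $m$ be an integer larger than a constant depending only on $d\ge3$. Let $\ell'$ be the least power of two with $\ell'\ge e^{m^3}$, and suppose that $\ell'\ge2\sqrt d\,\ell^2$. Then there is a block $\Bl'$ of mesh $\ell'$ that contains at most $e^{m^4}$ translates of $\Bl$ with disjoint interiors. Its leaves are those of the translates, and:
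\begin{enumerate}[label=(\alph*)]
\item $\eff(\Bl')\ge c\,\eff(\Bl)$;
\item a set of leaves of $\Bl'$ is safe if its trace is safe in all but at most $m^{1/5}$ of the translates;
\item the charge $\beta'$ of $\Bl'$ is the sum of the translates of $\beta$, a measure light at scale $\ell$ and a measure light at scale $\ell'$.
\end{enumerate}
\end{proposition}

Each step costs a constant factor in efficiency and raises our bound on the logarithm of the inverse leak to a fixed power larger than one. Hence $O(\log\log\log N)$ steps suffice, and the total cost is a power of $\log\log N$.

\section{Discussion}\label{Sec.discussion}

For $d\ge3$, deciding on which side of a margin the distance $W_1$ lies is, in the worst case, almost as hard as estimating the whole distribution in $W_1$. In particular, neither the bootstrap nor any other bias correction can improve the uniform rate of the multivariate AGoF statistic by a power of $\log n$. The obstruction is present near every law satisfying Assumption~1.

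The result has limits. It is a minimax statement, and it does not exclude faster rates at a particular law $F$. The constants in the construction are enormous, so it gives no numerical information at practical sample sizes. It concerns $W_1$ only: the proof uses that the cost depends only on $F-G$, which fails for $W_p$ with $p>1$. It also needs a third dimension to lay out a nonplanar graph.

We do not know whether the factor $(\log\log n)^{-C}$ can be removed. It arises because the graph in Proposition~\ref{Prop.graph} is exponentially large compared with the number of entries that it protects. A smaller graph with the same properties would shorten the recursion.

\section*{Appendix (Proofs)}

We repeatedly use the following consequence of the triangle inequality:
\begin{equation}\label{sum}
\text{a common potential of finitely many charges is a potential of their sum.}
\end{equation}
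We also use two facts about 1-Lipschitz functions. First, such a function extends from any subset to all of $\R^d$ (McShane's theorem). Second, it remains 1-Lipschitz if, on each of finitely many convex bodies with disjoint interiors, we replace it by a 1-Lipschitz function with the same boundary values. To see this, split a segment at the points where it enters or leaves the bodies.

\medskip
\noindent\textit{Proof of Proposition~\ref{Prop.graph}.}
Put $\omega=10^{-6}$. In this proof all constants are absolute and $m$ is large.

\smallskip
\noindent\textbf{Step 1: two nearly orthogonal codes.}
Let $r=\lfloor m^{3/4}\rfloor$, and take a field of characteristic two whose order is in $[m,2m)$. Evaluate its polynomials of degree less than $r$ at $m$ distinct points, and apply a nontrivial additive character to the values. The resulting vectors form a subgroup $\mathcal C_+$ of $\{\pm1\}^m$ with at most $(2m)^r$ elements. Any $r$ coordinates of a uniform element of $\mathcal C_+$ are independent and uniform.

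Since $2(2m)^re^{-\omega^2m/2}<1$, Hoeffding's inequality provides $a_0\in\{\pm1\}^m$ with $|\langle a_0,v\rangle|\le\omega m$ for all $v\in\mathcal C_+$. The coset $\mathcal C_-=a_0\mathcal C_+$ has the same independence property, and
\begin{equation}\label{orth}
|\langle a,v\rangle|\le\omega m\qquad(a\in\mathcal C_-,\ v\in\mathcal C_+).
\end{equation}

\smallskip
\noindent\textbf{Step 2: a shifted Gaussian and its polynomial approximation.}
Let $\gamma$ be the probability on $\mathbb Z^m$ proportional to $\exp(-|x|^2/(2m))$. Its coordinates are independent and centred, with variance at most $2m$. For $a\in\{\pm1\}^m$ put $t_a(x)=\langle a,x\rangle/m$. Then $t_a$ has variance at most 2 under $\gamma$, $t_a(x+a)=t_a(x)+1$, and
\[
\lambda_a(x):=\gamma(x-a)-\gamma(x)=\gamma(x)\big(e^{t_a(x)-1/2}-1\big).
\]
Fix $A>1$ with $6/(A-1)^2\le\omega$. Let $\mathcal X=\{x\in\mathbb Z^m:|x|\le Am\}$ and $f_A(t)=e^{\min(t,A)-1/2}-1$. Apply Chebyshev's inequality to $\mathcal X^c$ under $\gamma$, and to $\mathcal X^c$ and $\{t_a>A\}$ under $\gamma(\cdot-a)$. This gives $\gamma(\mathcal X^c)\le\omega$ and
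\[
\sum_x\big|\lambda_a(x)-1_{\mathcal X}(x)\gamma(x)f_A(t_a(x))\big|\le\omega .
\]

On $\mathcal X$ we have $|t_a|\le A\sqrt m$. Jackson's theorem states that a $\Lambda$-Lipschitz function on $[-T,T]$ is within $C\Lambda T/D$ of some polynomial of degree at most $D$. Hence $f_A$ is within $\omega$, on $[-A\sqrt m,A\sqrt m]$, of a polynomial of degree $D\le C\sqrt m$.

Put $B=\lceil e^A\rceil+1$, $K_1=\lfloor e^{m^2}/(2B)\rfloor$ and $K=2BK_1$. Write the polynomial in the integer variable $\langle a,x\rangle$, and round its coefficients to multiples of $1/K_1$. Its values change by at most $(D+1)(Am^{3/2})^D/K_1\le\omega$. We obtain a polynomial $q$ of degree at most $D$ such that, for $x\in\mathcal X$ and $a\in\{\pm1\}^m$,
\[
|q(\langle a,x\rangle)-f_A(t_a(x))|\le2\omega,\qquad |q(\langle a,x\rangle)|\le B,\qquad K_1q(\langle a,x\rangle)\in\mathbb Z .
\]

Let $M=\lceil B|\mathcal X|/\omega\rceil$. Then $M\le e^{Cm\log m}$, so $2(M+4)^2\le K$. Assign each $x\in\mathcal X$ as a label to $\lfloor M\gamma(x)\rfloor$ of the indices $1,\dots,M$, giving each index at most one label. Write $x_i$ for the label of $i$. Put $q_i=q(\langle a,x_i\rangle)$ if $i$ has a label and $q_i=0$ otherwise. Adding up the errors made so far gives
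\begin{equation}\label{approx}
\sum_x\Big|\frac1M\sum_{i:\,x_i=x}q_i-\lambda_a(x)\Big|\le4\omega .
\end{equation}
In particular,
\begin{equation}\label{qsum}
\frac1M\sum_i|q_i|\le3,\qquad\Big|\frac1M\sum_iq_i\Big|\le4\omega .
\end{equation}

\smallskip
\noindent\textbf{Step 3: the laws $\rho_\sigma$.}
Draw $a$ uniformly from $\mathcal C_\sigma$. Given $a$, let the rows of $Z$ be independent, with row $i$ uniform among the sign vectors that have exactly $K_1(B+q_i)$ positive entries. The average of row $i$ is then $q_i/B$.

Given $a$, the probability that $j$ specified entries of row $i$ are all positive is a ratio of falling factorials, and thus a polynomial of degree $j$ in $q_i$. Therefore the probability that $j\le m^{1/5}$ specified entries of $Z$ are all positive is a polynomial in $a$ of degree at most $jD\le r$. It has the same mean on $\mathcal C_+$ and on $\mathcal C_-$. These probabilities determine the marginals, which proves (a).

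\smallskip
\noindent\textbf{Step 4: the graph separates the codes.}
Join every $i\le M$ to $\vo$ and to $\vr$ by edges of length 1. Join two labelled indices by an edge of length $\omega$ if their labels are equal or differ by an element of $\mathcal C_+$. For $z\in[-2,2]$, let $\Phi(z)$ be the maximum of $M^{-1}\sum_iq_ig(i)$ over the 1-Lipschitz functions $g$ on this graph with $g(\vo)=0$ and $g(\vr)=z$. The function $\Phi$ is finite and concave.

Suppose that $a\in\mathcal C_+$, and let $g$ be feasible. If $x$ is used as a label, put $\bar g(x)=g(i)$ for one index $i$ with that label. Put $\bar g=0$ on the set $\mathcal U$ of all other points of $\mathbb Z^m$. By \eqref{approx} and \eqref{qsum}, $M^{-1}\sum_iq_ig(i)$ is within $7\omega$ of
\[
\sum_x\lambda_a(x)\bar g(x)=\sum_x\gamma(x)\big(\bar g(x+a)-\bar g(x)\big).
\]
The increment in the last sum has absolute value at most $\omega$ if neither point is in $\mathcal U$, and at most 1 otherwise. We have $\gamma(\mathcal U)\le\gamma(\mathcal X^c)+|\mathcal X|/M\le2\omega$, and then $\gamma(\mathcal U-a)\le6\omega$ by \eqref{approx}. Thus $|\Phi|\le16\omega$. Comparing with the chord over $[1.99,2]$ shows that $\Phi$ has slope at least $-0.01$ on $[-2,1.99]$.

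Suppose now that $a\in\mathcal C_-$. Let $\chi(t)$ be $t/3$ truncated to $[-1,1]$. Put $g(i)=\chi(t_a(x_i))$ at labelled indices and $g=0$ elsewhere. By \eqref{orth}, $g$ is feasible for $z=0$. Hence
\[
\Phi(0)\ge\E_\gamma[\chi(t_a+1)-\chi(t_a)]-4\omega\ge\tfrac13\gamma(|t_a|\le2)-4\omega\ge\tfrac16-4\omega .
\]
For $z=1.98$, every feasible $g(i)$ lies in $[0.98,1]$, so \eqref{qsum} gives $\Phi(1.98)\le0.06+4\omega$. Comparing with the chord over $[0,1.98]$ shows that $\Phi$ has slope at most $-0.05$ on $[1.98,2]$.

\smallskip
\noindent\textbf{Step 5: making the output exact.}
Let $z_0=1.985$. Join $\vc$ to $\vr$ by an edge of length $3+z_0$, and to $\vt$ by an edge of length 3. Define
\[
B\zeta_0=0.03\,(\delta_\vr-\delta_\vo)+0.02\,(\delta_\vr+\delta_\vt-2\delta_\vc),\qquad w=0.02/B .
\]
Let $\Psi(y)$ be the maximal integral of a 1-Lipschitz function $g$ against $B\zeta_0+M^{-1}\sum_iq_i(\delta_i-\delta_\vo)$, subject to $g(\vo)=0$ and $g(\vt)=y$. It is concave on the interval of feasible $y$.

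Let $|y|\le1/200$, so that $z_0+y\in[1.98,1.99]$. If $g(\vr)=z$, the best value of $g(\vc)$ is $\max(z-z_0,y)-3$, and this value is feasible. Consequently
\[
\Psi(y)=0.02\,(z_0+6)+\max_{|z|\le2}\big\{\Phi(z)+0.03z-0.02\,|z-z_0-y|\big\}.
\]
If $\sigma=+$, Step 4 shows that the expression in braces is nondecreasing on $[-2,1.99]$, so the maximum may be restricted to $z\ge1.99$. If $\sigma=-$, it is nonincreasing on $[1.98,2]$, so the maximum may be restricted to $z\le1.98$. In both cases $\Psi(y)-0.02\,\sigma y$ is constant for $|y|\le1/200$.

A concave function that is constant on a nondegenerate interval is maximal there. Hence the maximizer $g$ in the definition of $\Psi(y)$ is a potential of $\zeta$. It satisfies $|g(i)|\le1$, $|g(\vr)|\le2$ and $|g(\vc)|\le3+|y|$. This proves (b). \hfill$\square$

\bigskip
\noindent\textit{Proof of Proposition~\ref{Prop.step}.}
We use the objects of Proposition~\ref{Prop.graph}. Put $V=\kappa\ell'\le\ell'/40$. Each vertex of the graph will become a connected union of closed balls, which we call its \textit{conductor}. An edge of length $\lambda$ will become a gap of width $V\lambda$ between two conductors.

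\smallskip
\noindent\textbf{Step 1: the conductors.}
The box $R'$ is a union of cubic cells of side $\ell'$. It has \textit{layers} $0,\dots,7$ in the first coordinate, \textit{rows} $0,\dots,2M+8$ in the second, and \textit{columns} $0,\dots,K+1$ in the third. It is three cells wide in each further coordinate, and there we use only the middle cell. To \textit{fill} a cell means to place its inscribed ball in it.
\begin{itemize}
\item[--] Give each vertex its own odd row, and fill that row in layer 4, in columns $1,\dots,K$. This is the \textit{bus} of the vertex and is part of its conductor.
\item[--] Fill layer 0 in rows $1,\dots,2M+7$ and columns $1,\dots,K$. Also fill layers 1 to 3 below one ball of the bus of $\vo$. These balls belong to the conductor of $\vo$.
\item[--] Give each edge $\{u,v\}$ its own even column in $\{2,\dots,K\}$. In that column, fill layer 6 from the row of $u$ to the row of $v$, and fill layer 5 in these two rows. Then shrink the ball in layer 5 above the bus of $v$, keeping its highest point fixed, until its distance from that bus is $V$ times the length of the edge. These balls belong to the conductor of $u$.
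\item[--] In one further even column, fill layers 5 to 7 above the bus of $\vt$. These balls belong to the conductor of $\vt$. The highest point of this stack is the upper terminal $p'^+$. The lower terminal $p'^-$ is the point of the bottom face below it, and it lies on the conductor of $\vo$.
\end{itemize}
There are enough columns because $K\ge2(M+4)^2$. We call all these balls \textit{large}. Two large balls in cells that share a face belong to the same conductor, except across a gap. Any other two large balls are at distance at least $(\sqrt2-1)\ell'$.

\smallskip
\noindent\textbf{Step 2: the translates of $\Bl$.}
Fix $i\le M$ and $j\le K$, and consider the cells in the row of $i$ and in column $j$. The \textit{tower} $(i,j)$ is the vertical prism around their common axis that extends from height $\ell'/2$ to height $9\ell'/2$ and whose base is a $(d-1)$-cube of side $\ell'/(2\sqrt d)$.

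In layer 2 of the tower, place vertical \textit{piles} of $\ell'/H$ translates of $\Bl$. This number is an integer, and consecutive translates in a pile share a terminal. Arrange the piles in a grid, using as many as fit. Let $J$ be $I$ times the number of piles in one tower. Since the sides of $R_0$ are at most $\ell^2\le\ell'/(2\sqrt d)$,
\begin{equation}\label{J}
c\,\ell'^{\,d-1}\,\frac I{|R_0|}\le J\le\ell'^{\,d-1}.
\end{equation}

On the top terminal of each pile, stack vertically $2\ell'/\ell$ equal tangent balls. Increase their common radius from zero until the stack first touches the bus ball above it. That ball lies above height $4\ell'$, and the axis of the stack enters it before height $9\ell'/2$. The final length of the stack is therefore between $\ell'$ and $3\ell'/2$, and the radius is between $\ell/4$ and $3\ell/8$. So the stack stays in the tower and over the base of its own pile. We call it a \textit{lead} and add it to the conductor of $i$. In the same way, join the bottom terminal of each pile to the ball in layer 0 by a lead, which we add to the conductor of $\vo$. All the balls and all the translates of $R$ have disjoint interiors.

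To define $\pi'_\sigma$, draw $Z$ from $\rho_\sigma$. Given $Z$, draw the signs of the translates independently, using $\pi_{Z_{ij}}$ for every translate in tower $(i,j)$.

Consider a set of leaves as in (b). A translate in which its trace is safe contributes, to the conditional marginal given $Z$, a factor that does not depend on $Z$. The other translates involve at most $m^{1/5}$ entries of $Z$. Thus (b) follows from Proposition~\ref{Prop.graph}(a).

\smallskip
\noindent\textbf{Step 3: the charge $\beta'$.}
A \textit{contact} of a ball is a point of its boundary that is a point of tangency with another ball of its conductor, an end terminal of a pile, an endpoint of a gap, or one of $p'^\pm$. For a ball with centre $z$ and a contact $x$, we call $\delta_x-\delta_z$ a \textit{spoke}. Its \textit{weight} is $I$ if $x$ lies on a lead, and $\ell'^{\,d_*}$ otherwise.

Let $\beta'$ be the sum of the translates of $\beta$, all spokes multiplied by their weights, and the charge $MKJ\zeta_0$. For the last term we identify each vertex with the centre of one ball of its bus. Put
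\[
I'=wMKJ,\qquad\kappa'=\kappa/1600 .
\]

The base of $R'$ has area between $MK\ell'^{\,d-1}$ and $CMK\ell'^{\,d-1}$. Together with \eqref{J}, this proves (a) and shows that $I'$ does not exceed that area. Since $M,K\le e^{m^2}$ and $e^{m^3}\le\ell'\le2e^{m^3}$, the other size conditions in Definition~\ref{Def.block} hold for large $m$. The volume of $R'$, and hence the number of translates, is at most $e^{m^4}$. Moreover, for any given $C$ and all large $m$,
\begin{equation}\label{capacity}
CM^3KJ\le\ell'^{\,d_*}.
\end{equation}

The balls of the leads have disjoint interiors and radii comparable with $\ell$. Each carries new atoms of total variation at most $CI\le C\ell^{d_*}$. These atoms therefore form a measure light at scale $\ell$. By \eqref{capacity}, the other new atoms have total variation at most $C\ell'^{\,d_*}$ in each cell. This proves (c). It remains to verify \eqref{block}.

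\smallskip
\noindent\textbf{Step 4: construction of the potential.}
Fix $\sigma$, a matrix $Z$ in the support of $\rho_\sigma$, and signs $\tau$ that are possible given $Z$. Let $|t'|\le\kappa'$. Apply Proposition~\ref{Prop.graph}(b) with $y=8t'/\kappa$ to obtain a potential $g$ of $\zeta$. Define a function $f_0$ by
\[
f_0(x)=\begin{cases}
Vg(v)&\text{on the large balls of the conductor of }v,\\
Vg(i)\min\{1,(x_1/\ell'-2)_+\}&\text{on the tower }(i,j),\\
t'x_1&\text{on }\partial R'.
\end{cases}
\]
All its values lie in $[-4V,4V]$, and $8V\le\ell'/4$. So the Lipschitz inequality only has to be checked for points at distance less than $\ell'/4$. There are four cases.
\begin{itemize}
\item[--] Both points lie on one conductor, in one tower, or on $\partial R'$. This case is immediate, as $|g(i)|\le1$.
\item[--] The points lie on the two balls that face each other across the gap of an edge $\{u,v\}$. Then $V|g(u)-g(v)|$ is at most the width of the gap.
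\item[--] One point is in a tower and the other is in a large ball at one of its ends. The formula used on the tower is 1-Lipschitz on $\R^d$ and gives the correct value on both of these balls.
\item[--] One point is on a ball in layer 0 and the other is on the bottom face, or one is on the ball in layer 7 and the other is on the top face. The values are equal, because $g(\vo)=0$ and $Vg(\vt)=8\ell't'$.
\end{itemize}
Thus $f_0$ is well defined and 1-Lipschitz. Extend it to $R'$ by McShane's theorem, and by $t'x_1$ outside $R'$. It is constant on each conductor, leads included. On a translate of $R$ in tower $(i,j)$ it is an affine function of the height, with slope $\kappa g(i)\in[-\kappa,\kappa]$.

We now make two modifications. On each translate of $R$, replace $f_0$ by the potential provided by \eqref{block} with $\sigma=Z_{ij}$, adding a constant to match the boundary values. On each ball, with centre $z$ and radius $r$, subtract $r-|x-z|$ from the constant value of $f_0$. The resulting function $f$ is 1-Lipschitz and equals $t'x_1$ outside the interior of $R'$. It is a potential of every spoke, and of the charge in \eqref{block} for every translate. It equals $Vg(v)$ at all contacts of the conductor of $v$.

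\smallskip
\noindent\textbf{Step 5: optimality of the potential.}
Let $\xi'_\tau$ be the full charge of $\Bl'$. By \eqref{sum}, it is enough to decompose $\xi'_\tau-\sigma I'(\delta_{p'^+}-\delta_{p'^-})$ into charges that have $f$ as a potential.

Set aside the weighted spokes, and the charge in \eqref{block} for each translate. The terminal dipoles telescope along each pile. A pile in tower $(i,j)$ thus leaves the mass $Z_{ij}I$ at its top and $-Z_{ij}I$ at its bottom. What remains is therefore supported on the conductors, and its total mass on the conductor of $v$ is $MKJ\zeta(v)$.

By linear programming duality on the graph, $\zeta=\sum\varphi_{uv}(\delta_u-\delta_v)$ with $\varphi_{uv}\ge0$, where the sum is over the oriented edges along which $g(u)-g(v)$ equals the length. These edges form no directed cycle. Hence each $\varphi_{uv}$ is at most the total variation of $\zeta$, which is at most 5. For each such edge, let $x_u$ and $x_v$ be the endpoints of its gap on the conductors of $u$ and $v$, and set aside the charge $MKJ\varphi_{uv}(\delta_{x_u}-\delta_{x_v})$. It has $f$ as a potential, since $f(x_u)-f(x_v)=|x_u-x_v|$.

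The remainder now has mass zero on every conductor and total variation at most $CM^3KJ$. We write it as a combination of spokes. First move the mass $\pm I$ at each end of a pile along its lead to the centre of the adjacent large ball. This uses each spoke of weight $I$ once, with coefficient $\pm I$. Then cancel the masses on each conductor along a spanning tree of the graph formed by its other spokes. By \eqref{capacity}, these coefficients have absolute value at most $\ell'^{\,d_*}$.

So no coefficient exceeds the weight of its spoke in absolute value. Adding back the weighted spokes gives a combination of spokes with nonnegative coefficients, and this has $f$ as a potential. This proves \eqref{block} for $\Bl'$. \hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem~\ref{Thm.hide}.}
Fix a large integer $m_1$, depending only on $d$. Put $m_{j+1}=\lceil m_j^{1.01}\rceil$ and $p=\exp(-2m_1^4)$. Let $\Bl_0$ be a single leaf, and obtain $\Bl_j$ from $\Bl_{j-1}$ by Proposition~\ref{Prop.step} with $m=m_j$. The meshes $\ell_j$ satisfy $\ell_j\ge2\sqrt d\,\ell_{j-1}^2$ if $m_1$ is large.

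We claim that the $p$-leak $p_j$ of $\Bl_j$ is at most $\exp(-2m_{j+1}^4)$. This holds for $j=0$. The traces of the random set on the translates of $\Bl_{j-1}$ are independent. So Proposition~\ref{Prop.step}(b), a union bound and induction give
\[
p_j\le\big(e^{m_j^4}p_{j-1}\big)^{\lfloor m_j^{1/5}\rfloor+1}\le\exp(-m_j^{4.2})\le\exp(-2m_{j+1}^4).
\]
Proposition~\ref{Prop.step}(b) also shows that single leaves are safe when $j\ge1$.

Let $T$ be the least index with $m_{T+1}^4\ge d\log N$. For large $N$ we have $T\ge1$ and $m_T^4<d\log N$. It follows that
\[
T=O(\log\log\log N),\qquad\ell_T=N^{o(1)},\qquad p_T\le N^{-2d},\qquad\eff(\Bl_T)\ge c^T/40\ge(\log\log N)^{-C}.
\]

Place translates of $\Bl_T$ with disjoint interiors in $[0,N]^d$ so that they cover a volume $v\ge N^d/2$. Under $\Pi_\sigma$, draw their signs independently from the law $\pi_\sigma$ of $\Bl_T$. Then (ii) and (iii) hold.

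Let $\xi^0_\tau$ be the sum of the charges of these translates, and let $\Gamma$ be the sum of their terminal dipoles $I(\delta_{p^+}-\delta_{p^-})$. Suppose that $\tau$ is in the support of $\Pi_\sigma$. By \eqref{block} and \eqref{sum}, $\xi^0_\tau-\sigma\Gamma$ has a potential $f$ equal to $\sigma\kappa x_1$ outside the interiors of the translates. Hence
\[
\|\xi^0_\tau+\sigma\Gamma\|\ge\|\xi^0_\tau-\sigma\Gamma\|+2\sigma\int f\dd\Gamma=\|\xi^0_\tau-\sigma\Gamma\|+2v\eff(\Bl_T).
\]
Taking expectations and adding the two cases of $\sigma$, we get
\[
(\E_{\Pi_+}-\E_{\Pi_-})\|\xi^0_\tau+\Gamma\|-(\E_{\Pi_+}-\E_{\Pi_-})\|\xi^0_\tau-\Gamma\|\ge4v\eff(\Bl_T).
\]
So (i) holds for at least one of the two choices $\xi_\tau=\xi^0_\tau\pm\Gamma$. We fix that choice and include $\pm\Gamma$ in $\beta$.

For (iv), fix $j\le T$. The translates of $\Bl_j$ that occur have disjoint interiors and sides at least $\ell_j$, so a ball of radius at most $\ell_j$ meets at most $C$ of them. Each of the two new measures in Proposition~\ref{Prop.step}(c) therefore remains light when summed over all these translates. Similarly, $\Gamma$ is light at scale $\ell_T$. Thus $\beta$ is a sum of $2T+1$ light measures. Finally, the charge of each translate of $\Bl_T$ has diameter $N^{o(1)}$ and total variation $N^{o(1)}$, which gives $\|\xi_\tau\|\le N^{d+o(1)}$. \hfill$\square$

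\bigskip
\noindent\textit{Proof of Theorem~\ref{Thm.main}.}
In this proof $c$ and $C$ may also depend on $s$, $L$ and the model. Choose cubes $Q_1$ and $Q_2$ in the interior of $Q$ whose distance is at least the sum of their diameters. If $\xi_1$ and $\xi_2$ are charges supported on $Q_1$ and $Q_2$, then
\begin{equation}\label{additive}
\|\xi_1+\xi_2\|=\|\xi_1\|+\|\xi_2\|.
\end{equation}
Indeed, if each potential is normalized to vanish at a point of its cube, the two together define a 1-Lipschitz function on $Q_1\cup Q_2$.

Put $h=n^{-1/(2s+d)}$. Choose $N=c/h$ and $x_0$ so that $x\mapsto x_0+hx$ maps $[0,N]^d$ onto the cube concentric with $Q_1$ and of half its side. Apply Theorem~\ref{Thm.hide}, and set
\[
e_n=(\log\log N)^{-C_1},\qquad\eta=e_n^2,\qquad A=h^s\eta^{d+s+1},\qquad\varrho_n=Ah^{d+1}e_nN^d .
\]
Then $\varrho_n=c\,h^{s+1}e_n^{2d+2s+3}$. So $\varrho_n\ge5r_n$ for large $n$, if the exponent in $r_n$ is chosen large enough in terms of $d$ and $s$. Also $n^{-1/2}=o(\varrho_n)$, because $d\ge3$.

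\smallskip
\noindent\textbf{Step 1: smoothing.}
The measure $\sum_i\tau_iD_i$ is light at scale 1. Thus $\xi_\tau$ is a sum of $o(1/e_n)$ light measures. Fix a smooth probability density supported in the unit ball. If a summand is light at scale $r$, convolve it with this density rescaled to the radius $\eta r^{d/(d+1)}$, which lies in $[\eta,r]$.

The derivatives of order $j\le s+1$ of the convolution are bounded by
\[
Cr^{d_*}\big(\eta r^{d/(d+1)}\big)^{-d-j}\le C\eta^{-d-j}.
\]
The summand has total variation at most $C(N/r)^dr^{d_*}$. Since $d_*+d/(d+1)=d$, the convolution changes it by at most $C\eta N^d$ in the norm $\|\cdot\|$. Let $\tilde\xi_\tau$ be the sum of all the convolutions, and define
\[
u_\tau(x)=A\,\tilde\xi_\tau\big((x-x_0)/h\big).
\]
For large $n$, $u_\tau$ is supported in $Q_1$ and has integral zero. Uniformly in $\tau$,
\[
\|u_\tau\|_{C^s}\le o(1/e_n)\,A\eta^{-d}(\eta h)^{-s}\to0,\qquad
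\|u_\tau\|=Ah^{d+1}\|\xi_\tau\|+o(\varrho_n)\to0 .
\]

Changing the signs in one group of Theorem~\ref{Thm.hide}(iii) changes $\|\xi_\tau\|$ by at most $N^{o(1)}$. By the Efron--Stein inequality, $\|\xi_\tau\|$ has standard deviation at most $N^{d/2+o(1)}$ under either law. Put $\mu_\sigma=Ah^{d+1}\E_{\Pi_\sigma}\|\xi_\tau\|$. We obtain
\begin{equation}\label{gap}
|\mu_+-\mu_-|\ge\varrho_n,\qquad\mu_\pm\to0,\qquad\|u_\tau\|=\mu_\sigma+o_\P(\varrho_n)\ \text{ under }\Pi_\sigma .
\end{equation}

\smallskip
\noindent\textbf{Step 2: the estimating equation and the margin.}
By Assumption~2, the linear map $\chi\mapsto(\int\chi,\int\psi\chi)$ sends the smooth functions supported in $Q_2$ onto $\R^{k+1}$. Choose such functions $\chi_1,\dots,\chi_k$ with integral zero and with $\int\psi\chi_j$ equal to the $j$th unit vector. Choose also $\chi_0$ in the kernel of the map, with $\|\chi_0\|_{C^s}=L/2$, and let $\epsilon_0=\|\chi_0\|>0$. For $v\in\R^k$ write $v\cdot\chi=\sum_{j\ge1}v_j\chi_j$.

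Let $v_\tau=\int\psi u_\tau$, which tends to zero uniformly in $\tau$. It is an affine function of $\tau$, and its coefficients are $O(Ah^{d+1})$ because $\psi$ is Lipschitz. Since single leaves are safe, it has the same mean $\bar v$ under $\Pi_+$ and $\Pi_-$. By independence of the groups,
\begin{equation}\label{v}
\E_{\Pi_\sigma}|v_\tau-\bar v|\le Ah^{d+1}N^{d/2+o(1)}\le n^{-1/2}h^{1-o(1)}=o(n^{-1/2}).
\end{equation}

Fix $\epsilon\in(0,\epsilon_0)$. By continuity, for large $n$ there is $t_n\in[0,1]$ with
\[
\tfrac12(\mu_++\mu_-)+\|t_n\chi_0-\bar v\cdot\chi\|=\epsilon .
\]
Define
\[
F_\tau=G_0+u_\tau+t_n\chi_0-v_\tau\cdot\chi,\qquad
\bar F_\tau=G_0+u_\tau+t_n\chi_0-\bar v\cdot\chi .
\]
For large $n$, both are probability laws with density at least $g_0/2$ on $Q$, and $F_\tau\in\mathcal P_{s,L}$. By \eqref{additive}, \eqref{gap} and \eqref{v}, with probability tending to one,
\begin{equation}\label{sides}
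\Delta(F_\tau)\ge\epsilon+r_n\ \text{ under one of }\Pi_\pm,\qquad
\Delta(F_\tau)\le\epsilon-r_n\ \text{ under the other.}
\end{equation}

\smallskip
\noindent\textbf{Step 3: the two priors cannot be distinguished.}
We show that
\begin{equation}\label{TV}
d_{\mathrm{TV}}\big(\E_{\Pi_+}F_\tau^{\otimes n},\,\E_{\Pi_-}F_\tau^{\otimes n}\big)\to0 .
\end{equation}
The Hellinger distance between $F_\tau$ and $\bar F_\tau$ is at most $C|v_\tau-\bar v|$. Their $n$-fold products are therefore within $C\sqrt n\,|v_\tau-\bar v|$ in total variation, and by \eqref{v} we may replace $F_\tau$ with $\bar F_\tau$. A Poisson process with intensity $2n\bar F_\tau$ has at least $n$ points with probability tending to one. So it suffices to prove the claim for these processes.

Let $U_i$ be the cube of side $3h$ concentric with the image of the $i$th leaf. These cubes lie in $Q_1$, and no point belongs to more than $5^d$ of them. The $i$th leaf contributes to $u_\tau$ a term $\tau_if_i$, where $f_i$ is supported in $U_i$ and
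\[
\sup|f_i|\le CA\eta^{-d}\to0,\qquad\int f_i^2\le CA^2h^d\eta^{-d}.
\]
Put $\lambda_{i,\pm}=\tfrac12 5^{-d}g_01_{U_i}\pm f_i$. For large $n$ these functions are nonnegative, and $\bar F_\tau-\sum_i\lambda_{i,\tau_i}$ is a nonnegative measure that does not depend on $\tau$. The observed process is thus a superposition of independent Poisson processes: one that does not depend on $\tau$, and one of intensity $2n\lambda_{i,\tau_i}$ for each $i$.

The squared total variation distance between the two possible laws of the $i$th process is at most
\[
2n\int\big(\sqrt{\lambda_{i,+}}-\sqrt{\lambda_{i,-}}\big)^2\le CnA^2h^d\eta^{-d}=C\eta^{d+2s+2}\to0 .
\]
For large $n$ the distance is less than $p$. The two laws can then be written as $(1-p)P_i+pP_{i,\pm}$, where $P_i$ does not depend on the sign. Hence the observed process can be generated, by a rule that does not involve $\sigma$, from a random set $S$ containing each leaf independently with probability $p$ and from the signs $(\tau_i)_{i\in S}$. Given that $S$ is a particular safe set, these signs have the same law under $\Pi_+$ and $\Pi_-$. By Theorem~\ref{Thm.hide}(ii), the two mixtures of Poisson processes are within $N^{-d}$ in total variation. This proves \eqref{TV}.

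\smallskip
\noindent\textbf{Step 4: conclusion.}
By \eqref{sides}, a test as in (a) has average rejection probability at most $\alpha+o(1)$ under the first prior there. By \eqref{TV}, the same holds under the second. The second prior gives probability $1-o(1)$ to laws with $\Delta\le\epsilon-r_n$, and (a) follows.

For (b), guess the prior according to whether $\hat\Delta_n<\epsilon$. By \eqref{TV}, the two error probabilities add up to at least $1-o(1)$. On the events in \eqref{sides}, an error implies $|\hat\Delta_n-\Delta(F_\tau)|\ge r_n$. \hfill$\square$

\bigskip
\noindent\textit{Proof of Corollary~\ref{Cor.rates}.}
The upper bounds follow from the triangle inequality and the two results quoted before the corollary. For the lower bounds, apply Theorem~\ref{Thm.main}(b) with $k=0$, with $G_0$ uniform on $Q=[0,1]^d$, and with $L$ so small that $\mathcal P_{s,L}\subset\mathcal F_s$. A sample from $G_0$ only provides external randomization. The risk is at least $r_n/3$ for large $n$, and the factor $1/3$ is absorbed by increasing $C$. \hfill$\square$

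\end{document}
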